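\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fl}{\mathrm{Fl}}
\newcommand{\pth}{\rightsquigarrow}
\newcommand{\bu}{\bullet}
\DeclareMathOperator{\start}{start}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Exact backlog in trees and stability of the ring\\ from a one-server inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider token-bucket flows sharing servers with strict rate-latency service curves, under arbitrary multiplexing. Bouillard showed that in a tree network with no overloaded server, the worst-case backlog of any set of flows at the root is linear in the bursts and latencies. She deduced that a locally stable unidirectional ring is globally stable. We give short, self-contained proofs of both results, based on one weighted inequality for a single server. Summed over a tree, it gives the backlog formula, and its equality case gives a matching trajectory. Summed around a ring, it gives stability with an explicit bound.
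\end{abstract}

\section{Introduction}

Network calculus derives worst-case guarantees for a network from constraints on each of its flows and servers. When the service policy is unknown, two questions are difficult: computing the exact worst case, and deciding whether a network with cycles is stable.

Bouillard~\cite{Bou18} (see also~\cite{Bou19}) addressed both for token-bucket flows and strict rate-latency servers. Her main theorem~\cite[Theorem~4]{Bou18} gives the exact worst-case backlog of any set of flows at the root of a tree, together with a quadratic-time algorithm. It extends the work of Bouillard and Nowak on delays in tandems~\cite{BN15}. Its main application is the stability of the unidirectional ring~\cite[Theorem~6]{Bou18}, which was known under stronger assumptions on the servers~\cite{TG96,LT01} and for fluid models~\cite{DW96}.

The proof of the tree theorem in~\cite{Bou18}, the only one we know of, optimizes over trajectories. It first restricts them by four structural properties carried over from~\cite{BN15}, including a particular service policy. It then discards the scenarios where a flow is partly served, by a lemma of~\cite{BN15}. The remaining scenarios are compared coefficient by coefficient in a backward induction, written for tandems and then adapted to trees. The ring requires in addition a fix-point theorem and an argument for grouping flows.

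Several of our ingredients come from earlier work. Following backlogged periods backwards in time and summing the resulting inequalities is the \emph{pay multiplexing only once} technique; see~\cite[Theorem~6]{BNS21} for trees. The optimization approach to exact bounds is due to Schmitt, Zdarsky and Fidler~\cite{SZF08} and to Bouillard, Jouhet and Thierry~\cite{BJT10}, who turn solutions of a linear program into trajectories. Our weights play the role of dual variables for such a program. Our extremal trajectory has the shape found in~\cite{BN15,Bou18}: greedy sources, and one backlogged period per server, ended by an instantaneous release. The ring is cut at one arc as in~\cite{Bou18}, and our use of a finite horizon is a form of Cruz's stopped-time argument~\cite{Cruz91}. No result of these papers is assumed below.

\paragraph{Contributions}
The new ingredient is an inequality for one server (Lemma~\ref{lem:server}), together with a choice of weights given by one scalar equation per server.
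\begin{itemize}
\item We prove the tree theorem in full: the upper bound, its tightness, and the correctness and complexity of the algorithm. We assume only that no server is overloaded and, for the algorithm, that it does not divide by zero. The upper bound is a telescoping sum that holds for every trajectory, so there is no reduction to special trajectories and no comparison of scenarios.
\item We prove that a locally stable unidirectional ring is globally stable directly from the same inequality, without using the tree theorem.
\end{itemize}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:server} proves the inequality. Trees are treated in Section~\ref{sec:tree} and the ring in Section~\ref{sec:ring}.

\section{Network calculus framework and model}
\label{sec:model}

We use the linear model of~\cite{Bou18}. Let $\cF$ be the set of non-decreasing, left-continuous functions $f:\R_+\to\R_+$ with $f(0)=0$.

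\paragraph{Flows and servers}
There are $n$ servers and $m$ flows. Server $j$ has a rate $R_j>0$ and a latency $T_j\ge0$. Flow $i$ has a burst $b_i\ge0$ and a rate $r_i\ge0$, and follows a path $\pi_i$ of distinct servers from its origin $o_i$ to its destination $d_i$. We write $\fl(j)=\{i\mid j\in\pi_i\}$.

A \emph{trajectory} gives, for each flow $i$ and each $j\in\pi_i$, cumulative arrival and departure functions $A_i^j,D_i^j\in\cF$, with $A_i^k=D_i^j$ when $k$ immediately follows $j$ on $\pi_i$. The source of flow $i$ is $A_i=A_i^{o_i}$. The backlog of flow $i$ at server $j$ at time $t$ is $A_i^j(t)-D_i^j(t)$. An interval $(s,t]$ is a \emph{backlogged period} of $j$ if the total backlog at $j$ is positive throughout it. A trajectory is \emph{admissible} if it satisfies:
\begin{itemize}
\item \emph{causality}: $D_i^j\le A_i^j$;
\item the \emph{arrival curves}: $A_i(t)-A_i(s)\le b_i+r_i(t-s)$ for all $s\le t$;
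\item the \emph{strict service curves}: for every backlogged period $(s,t]$ of $j$,
\begin{equation}\label{eq:strict}
\sum_{i\in\fl(j)}\big(D_i^j(t)-D_i^j(s)\big)\ge R_j(t-s-T_j).
\end{equation}
\end{itemize}
The left-hand side of~\eqref{eq:strict} is non-negative, so the usual positive part on the right can be omitted. Nothing is assumed about how a server is shared among its flows.

Let $\start_j(t)$ be the supremum of the times $s\le t$ at which server $j$ is empty. For $s=\start_j(t)$, left-continuity and causality give $A_i^j(s)=D_i^j(s)$ for all $i\in\fl(j)$. Moreover, \eqref{eq:strict} holds for this $s$, trivially so if $s=t$.

\paragraph{Backlog and stability}
The \emph{worst-case backlog} of $I\subseteq\fl(j)$ at server $j$ is the supremum of $\sum_{i\in I}(A_i^j(t)-D_i^j(t))$ over all times and admissible trajectories. Set
\[
U=\max_j\ \frac1{R_j}\sum_{i\in\fl(j)}r_i .
\]
We say that \emph{no server is overloaded} if $U\le1$, and that the network is \emph{locally stable} if $U<1$. It is \emph{globally stable} if the lengths of the backlogged periods are bounded over all servers and admissible trajectories.

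\section{A weighted inequality for one server}
\label{sec:server}

Fix an admissible trajectory of a network with any topology, and define
\[
E_i(t)=\inf_{0\le s\le t}\big(A_i(s)+b_i+r_i(t-s)\big),\qquad
Y_i^j=E_i-A_i^j,\qquad Z_i^j=E_i-D_i^j .
\]
The difference $E_i-A_i$ is the usual content of the token bucket of flow $i$. So $Y_i^j$ counts the unused tokens of the flow and its data upstream of $j$, and $Z_i^j$ also counts its data in $j$.

The arrival curve gives $A_i\le E_i$, and taking $s=t$ gives $E_i\le A_i+b_i$. With causality, we get
\begin{equation}\label{eq:basic}
0\le A_i^j-D_i^j\le Z_i^j\qquad\text{and}\qquad Y_i^{o_i}\le b_i .
\end{equation}
For $s\le t$, the definition gives $E_i(t)\le E_i(s)+r_i(t-s)$, that is,
\begin{equation}\label{eq:balance}
D_i^j(t)-D_i^j(s)+Z_i^j(t)\le Z_i^j(s)+r_i(t-s).
\end{equation}

\begin{lemma}\label{lem:server}
Let $j$ be a server, and let $\lambda$ and $v_i,w_i$, $i\in\fl(j)$, be non-negative numbers such that $v_i\ge\max(\lambda,w_i)$ and $\sum_{i\in\fl(j)}r_iv_i\le\lambda R_j$. Then for all $t\ge0$, with $s=\start_j(t)$,
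\[
\sum_{i\in\fl(j)}w_iZ_i^j(t)\le\sum_{i\in\fl(j)}v_iY_i^j(s)+\lambda R_jT_j .
\]
\end{lemma}

\begin{proof}
Set $\delta=t-s$ and $x_i=D_i^j(t)-D_i^j(s)\ge0$. The server is empty at time $s$, so $Z_i^j(s)=Y_i^j(s)$. Using~\eqref{eq:strict}, then~\eqref{eq:balance} with $v_i\ge\max(\lambda,w_i)$, and then $\sum_ir_iv_i\le\lambda R_j$, we obtain
\begin{align*}
\lambda R_j(\delta-T_j)+\sum_iw_iZ_i^j(t)
&\le\sum_i\big(\lambda x_i+w_iZ_i^j(t)\big)\\
&\le\sum_iv_i\big(Y_i^j(s)+r_i\delta\big)
\le\sum_iv_iY_i^j(s)+\lambda R_j\delta .
\end{align*}
The terms $\lambda R_j\delta$ cancel.
\end{proof}

\section{Worst-case backlog in tree networks}
\label{sec:tree}

In a tree network, each server $j<n$ has one successor $j^\bu>j$, and flows move along the arcs $(j,j^\bu)$. We set $n^\bu=n+1$. The path from $j$ to $k$, both included, is written $j\pth k$, and $n^\bu\pth n$ is empty. Fix a set $I\subseteq\fl(n)$ of flows of interest. Let $c_i=1$ if $i\in I$ and $c_i=0$ otherwise.

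\paragraph{Weights}
Suppose that no server is overloaded. We define $\lambda_j\in[0,1]$ for $j=n,\dots,1$ in turn. Set
\[
w_i^j=\max\big(\{c_i\}\cup\{\lambda_k\mid k\in\pi_i,\ k>j\}\big),\qquad
g_j(\lambda)=\sum_{i\in\fl(j)}r_i\max(\lambda,w_i^j)-\lambda R_j .
\]
The function $g_j$ is continuous and $g_j(0)\ge0\ge g_j(1)$. Let $\lambda_j$ be its least zero in $[0,1]$, and let $v_i^j=\max(\lambda_j,w_i^j)$. By construction,
\begin{equation}\label{eq:weights}
\sum_{i\in\fl(j)}r_iv_i^j=\lambda_jR_j,\qquad
w_i^{d_i}=c_i,\qquad
w_i^j=v_i^{j^\bu}\ \text{ for }j\in\pi_i\setminus\{d_i\}.
\end{equation}

\paragraph{Algorithm}
Let $r_j^*$ be the total rate of the flows in $\fl(j)\cap I$. For $k\in j\pth n$, let $r_j^k$ be the total rate of the flows in $\fl(j)\setminus I$ with destination $k$. Algorithm~\ref{algo} is Algorithm~1 of~\cite{Bou18}, written with the abbreviation
\[
a_j^k=\frac{r_j^*+\sum_{\ell\in k^\bu\pth n}\xi_{j^\bu}^\ell r_j^\ell}{R_j-\sum_{\ell\in j\pth k}r_j^\ell}.
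\]
The convention $\xi_{j^\bu}^j=0$ absorbs its initialization $\xi_n^n=r_n^*/(R_n-r_n^n)$. We visit the servers in decreasing order instead of breadth-first; all that matters is that $j^\bu$ is visited before $j$.

\begin{algorithm}[htbp]
\For{$j$ {\bf from} $n$ {\bf down to} $1$}{
  $k\gets n$\;
  \While{$\xi_{j^\bu}^k>a_j^k$}{
    $\xi_j^k\gets\xi_{j^\bu}^k$\;
    $k\gets$ the predecessor of $k$ on $j\pth n$\;
  }
  \lFor{$\ell\in j\pth k$}{$\xi_j^\ell\gets a_j^k$}
  $\rho_j\gets r_j^*+\sum_{\ell\in j\pth n}\xi_j^\ell r_j^\ell$\;
}
\lFor{$i\in I$}{$\varphi_i\gets1$}
\lFor{$i\notin I$}{$\varphi_i\gets\xi_{o_i}^{d_i}$}
\caption{Bouillard's algorithm}
\label{algo}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~4]{Bou18}}]\label{th:tree}
Consider a tree network in the linear model with no overloaded server, and let $I\subseteq\fl(n)$.
\begin{enumerate}
\item[(i)] The worst-case backlog of $I$ at server $n$ is
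\[
B=\sum_{j=1}^n\rho_jT_j+\sum_{i=1}^m\varphi_ib_i,\qquad\text{where}\quad
\rho_j=\lambda_jR_j,\quad
\varphi_i=v_i^{o_i}=\max\Big(c_i,\ \max_{j\in\pi_i}\lambda_j\Big).
\]
For given paths and $I$, these coefficients depend only on the rates.
\item[(ii)] If $\sum_{i\in\fl(j)\setminus I}r_i<R_j$ for all $j$, then Algorithm~\ref{algo} computes these coefficients, in $O(n^2+m)$ operations.
\end{enumerate}
\end{theorem}

Both conditions on the rates hold under local stability. They are implicit in~\cite{Bou18}: a single overloaded server already has unbounded backlog, and the condition in~(ii) says that the denominators in the algorithm are positive. We prove the theorem in the next three subsections.

\subsection{Upper bound}

Take an admissible trajectory and a time $t_{n+1}$. Set $t_j=\start_j(t_{j^\bu})$ for $j=n,\dots,1$. By~\eqref{eq:weights}, Lemma~\ref{lem:server} applies at every server:
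\begin{equation}\label{eq:local}
\sum_{i\in\fl(j)}w_i^jZ_i^j(t_{j^\bu})\le\sum_{i\in\fl(j)}v_i^jY_i^j(t_j)+\rho_jT_j .
\end{equation}
Sum over $j$. If flow $i$ goes from $j$ to $j^\bu$, then $w_i^j=v_i^{j^\bu}$ and $Z_i^j=Y_i^{j^\bu}$, so its term on the left for $j$ cancels its term on the right for $j^\bu$. Only the destinations remain on the left, with weights $c_i$, and only the origins remain on the right. Hence, by~\eqref{eq:basic},
\begin{equation}\label{eq:upper}
\sum_{i\in I}(A_i^n-D_i^n)(t_{n+1})\le\sum_{i\in I}Z_i^n(t_{n+1})
\le\sum_{i=1}^m\varphi_iY_i^{o_i}(t_{o_i})+\sum_{j=1}^n\rho_jT_j\le B .
\end{equation}

\subsection{Tightness}

The proof of Lemma~\ref{lem:server} shows how to reach equality. Server $j$ should give its minimal service, use it to clear the flows of
\[
S_j=\{i\in\fl(j)\mid w_i^j<\lambda_j\},
\]
and hold back the others. Note that $\sum_{i\in S_j}r_i<R_j$. Indeed, if $\lambda_j=0$, then $S_j$ is empty. Otherwise, for $\lambda$ slightly below $\lambda_j$ we have $g_j(\lambda)=(R_j-\sum_{i\in S_j}r_i)(\lambda_j-\lambda)$, which is positive because $g_j(0)\ge0$ and $\lambda_j$ is the least zero.

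\paragraph{Durations and amounts}
For $j=1,\dots,n$ in turn, we define a duration $\delta_j$ and, for $i\in\fl(j)$, an incoming burst $y_i^j$, a served amount $x_i^j$ and an outgoing burst $z_i^j$. Let $y_i^j=b_i$ if $j=o_i$, and $y_i^j=z_i^h$ if $h$ immediately precedes $j$ on $\pi_i$. Set
\[
\delta_j=\frac{R_jT_j+\sum_{i\in S_j}y_i^j}{R_j-\sum_{i\in S_j}r_i},\qquad
(x_i^j,z_i^j)=
\begin{cases}
(y_i^j+r_i\delta_j,\ 0)&\text{if }i\in S_j,\\
(0,\ y_i^j+r_i\delta_j)&\text{otherwise.}
\end{cases}
\]
All these numbers are non-negative, and
\begin{equation}\label{eq:feasible}
x_i^j+z_i^j=y_i^j+r_i\delta_j,\qquad\sum_{i\in\fl(j)}x_i^j=R_j(\delta_j-T_j).
\end{equation}
In particular, $\delta_j=0$ forces $T_j=0$ and $x_i^j=0$ for all $i$.

Whether or not $i\in S_j$, we have $\lambda_jx_i^j+w_i^jz_i^j=v_i^j(y_i^j+r_i\delta_j)$. Summing over $i\in\fl(j)$ and using~\eqref{eq:weights} and~\eqref{eq:feasible} gives $\sum_iw_i^jz_i^j=\sum_iv_i^jy_i^j+\rho_jT_j$. These equalities telescope as~\eqref{eq:local} did, so
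\begin{equation}\label{eq:value}
\sum_{i\in I}z_i^n=B .
\end{equation}

\paragraph{The trajectory}
Set $t_{n+1}=\sum_j\delta_j$ and $t_j=t_{j^\bu}-\delta_j\ge0$. Let $A_i(t)=0$ for $t\le t_{o_i}$ and $A_i(t)=b_i+r_i(t-t_{o_i})$ for $t>t_{o_i}$. These sources respect their arrival curves. Along each path, define
\[
D_i^j(t)=
\begin{cases}
A_i^j(t_j)+x_i^j\,(t-t_j)/\delta_j&\text{if }t_j<t\le t_{j^\bu},\\
A_i^j(t)&\text{otherwise.}
\end{cases}
\]
We check by induction along $\pi_i$ that $A_i^j\in\cF$ and
\begin{equation}\label{eq:greedy}
A_i^j(t)-A_i^j(t_j)=y_i^j+r_i(t-t_j)\qquad\text{for all }t>t_j .
\end{equation}
This holds at the origin. Suppose that it holds at $j$. Since $x_i^j\le y_i^j+r_i\delta_j$, we have $x_i^j(t-t_j)/\delta_j\le y_i^j+r_i(t-t_j)$ on $(t_j,t_{j^\bu}]$. Thus $D_i^j\le A_i^j$, which is causality, and it follows from its definition that $D_i^j\in\cF$. Moreover $D_i^j(t_{j^\bu})=A_i^j(t_j)+x_i^j$, so for $t>t_{j^\bu}$,
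\[
D_i^j(t)-D_i^j(t_{j^\bu})=y_i^j+r_i(t-t_j)-x_i^j=z_i^j+r_i(t-t_{j^\bu}).
\]
This is~\eqref{eq:greedy} at the next server of $\pi_i$.

A backlogged period of $j$ of length $u>0$ lies in $(t_j,t_{j^\bu}]$, so $u\le\delta_j$. By~\eqref{eq:feasible}, the service during this period is $R_j(\delta_j-T_j)u/\delta_j\ge R_j(u-T_j)$. The trajectory is therefore admissible.

If $\delta_n>0$, then by~\eqref{eq:greedy} the backlog of flow $i\in I$ at server $n$ at time $t_{n+1}$ is $y_i^n+r_i\delta_n-x_i^n=z_i^n$. By~\eqref{eq:value}, the bound $B$ is attained.

If $\delta_n=0$, then $T_n=0$ and $B=\sum_{i\in I}y_i^n$. We may assume $B>0$ and pick $p\in I$ with $y_p^n>0$. For $0<\varepsilon\le y_p^n/R_n$, take instead $\delta_n=\varepsilon$ and $x_p^n=R_n\varepsilon$, keep the other $x_i^n$ at $0$, and define the $z_i^n$ by~\eqref{eq:feasible}. All numbers remain non-negative and satisfy~\eqref{eq:feasible}, so the construction of the trajectory applies unchanged. It gives a backlog of at least $B-R_n\varepsilon$. Letting $\varepsilon\to0$ completes the proof of~(i).

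\subsection{Correctness and complexity of the algorithm}

The while loop simply finds the linear piece of $g_j$ that contains its zero. We show by downward induction on $j$ that
\begin{equation}\label{eq:xi}
\xi_j^k=\max_{\ell\in j\pth k}\lambda_\ell\qquad\text{for all }k\in j\pth n .
\end{equation}
Write $u_k=\xi_{j^\bu}^k$ for $k\in j\pth n$, and $u_{n+1}=1$. By the induction hypothesis (none is needed for $j=n$), these numbers are non-decreasing from $u_j=0$ to $1$, and $w_i^j=u_{d_i}$ for $i\in\fl(j)\setminus I$. Since $w_i^j=1$ for $i\in I$, we have for each $k\in j\pth n$
\[
g_j(\lambda)=\Big(R_j-\sum_{\ell\in j\pth k}r_j^\ell\Big)\big(a_j^k-\lambda\big)\qquad\text{for }u_k\le\lambda\le u_{k^\bu}.
\]
The first factor is positive, so $g_j$ is strictly decreasing on $[0,1]$, and
\[
u_k>a_j^k\iff g_j(u_k)<0\iff u_k>\lambda_j .
\]
The loop thus stops at the largest $k\in j\pth n$ with $u_k\le\lambda_j$. For this $k$ we have $u_k\le\lambda_j\le u_{k^\bu}$, hence $a_j^k=\lambda_j$. The algorithm therefore sets $\xi_j^\ell=\max(\lambda_j,u_\ell)$ for all $\ell\in j\pth n$, which is~\eqref{eq:xi}. Its outputs are then $\varphi_i=v_i^{o_i}$ and $\rho_j=\sum_{i\in\fl(j)}r_iv_i^j=\lambda_jR_j$.

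For the complexity, first total the rates by origin and destination, separately inside and outside $I$, in $O(n^2+m)$ operations. Then $r_j^k$ is the total outside $I$ for the pair $(j,k)$ plus $\sum_{h:\,h^\bu=j}r_h^k$, and $r_j^*$ is obtained in the same way. This costs $O(n)$ per arc. When the two sums in $a_j^k$ are updated as $k$ moves, each server costs $O(n)$, and each $\varphi_i$ costs $O(1)$. This proves~(ii). \qed

\begin{example}
Let flows $1$ and $2$ both cross a locally stable tandem of two servers, with $I=\{1\}$ and $r_1>0$. The equations $g_2(\lambda_2)=0$ and $g_1(\lambda_1)=0$ give
\[
\lambda_2=\frac{r_1}{R_2-r_2},\qquad
\lambda_1=\max\Big(\frac{r_1}{R_1-r_2},\ \frac{r_1+r_2\lambda_2}{R_1}\Big),
\]
and $B=\lambda_1R_1T_1+\lambda_2R_2T_2+b_1+\max(\lambda_1,\lambda_2)\,b_2$. In the trajectory above, server~$1$ clears flow~$2$ if $R_1<R_2$, and otherwise holds it back for server~$2$.
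\end{example}

\paragraph{Departure processes}
The upper bound also yields the output arrival curve of~\cite[Corollary~2]{Bou18}.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:tree}(i), for all $s\le t$,
\[
\sum_{i\in I}\big(D_i^n(t)-D_i^n(s)\big)\le B+(t-s)\sum_{i\in I}r_i .
\]
\end{corollary}

\begin{proof}
Sum~\eqref{eq:balance} at server $n$ over $i\in I$, and use $Z_i^n(t)\ge0$ and~\eqref{eq:upper} with $t_{n+1}=s$.
\end{proof}

\section{Stability of the unidirectional ring}
\label{sec:ring}

In the unidirectional ring, flows move along the arcs $(j,j+1)$, $j<n$, and $(n,1)$. Here the two weights $1$ and $U$ suffice. The next theorem is~\cite[Theorem~6]{Bou18}, with explicit bounds.

\begin{theorem}\label{th:ring}
In the linear model, a locally stable unidirectional ring is globally stable. More precisely, the total backlog of each server is at most
\[
K=\frac1{1-U}\Big(\sum_{i=1}^mb_i+U\sum_{j=1}^nR_jT_j\Big),
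\]
and each backlogged period of server $j$ has length at most $(K+R_jT_j)/\big((1-U)R_j\big)$.
\end{theorem}

\begin{proof}
Up to rotating the numbering, it suffices to treat server $n$. Fix an admissible trajectory and set $Z=\sum_{i\in\fl(n)}Z_i^n$. Given $t=t_{n+1}$, let $t_j=\start_j(t_{j+1})$ for $j=n,\dots,1$.

Apply Lemma~\ref{lem:server} to each server $j$ at time $t_{j+1}$, with $\lambda=U$. Take $v_i=w_i=1$ if flow $i$ visits $n$ at or after its visit to $j$, and $v_i=w_i=U$ otherwise. The hypotheses hold because $U\le v_i\le1$ and $\sum_{i\in\fl(j)}r_i\le UR_j$.

Sum over $j$. A flow keeps its weight along each arc $(j,j+1)$ with $j<n$, so the terms of these arcs cancel as in~\eqref{eq:local}. What remains on the left is at least $Z(t)$. On the right there remain the latency terms, the origins, which contribute at most $\sum_ib_i$, and the flows entering server $1$ from server $n$. Such a flow does not visit $n$ again, so it contributes $UY_i^1(t_1)=UZ_i^n(t_1)$. Therefore
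\[
Z(t)\le UZ(t_1)+(1-U)K,\qquad\text{with }t_1\le t .
\]
For any $\tau\ge0$, the number $M=\sup_{[0,\tau]}Z$ is finite, since $Z_i^n(t)\le E_i(t)\le b_i+r_it$. It satisfies $M\le UM+(1-U)K$, so $M\le K$. Hence $Z\le K$ at all times, and~\eqref{eq:basic} gives the backlog bound.

Finally, if $(s,t]$ is a backlogged period of server $n$, then~\eqref{eq:strict} and~\eqref{eq:balance} give
\[
R_n(t-s-T_n)\le Z(s)+UR_n(t-s)\le K+UR_n(t-s),
\]
which is the stated bound on $t-s$.
\end{proof}

\section{Conclusion}

In the linear model, the exact backlog formula for trees without overload and the stability of locally stable unidirectional rings both follow by summing Lemma~\ref{lem:server} over the servers. The lemma holds in any topology, but the cancellation uses the fact that each server has at most one successor, so that one date per server is enough. Networks where flows diverge after a common server, such as the bidirectional ring, are not covered by this argument.

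\end{document}
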